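# Majorizing Measures and the Limits of Root-n Estimation of Directionally Differentiable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when a directionally differentiable parameter can be estimated at the parametric rate by any method. In a locally asymptotically normal model, let $K$ be the set of linear functionals dominated by the norm of the directional derivative. This set contains the subdifferential when the derivative is real valued and convex. We prove two lower bounds on local asymptotic minimax risk in terms of $K$. They hold for all estimators, in any dimension, with universal constants. The first is a majorizing measure bound, in which Talagrand's integrand $\{\log(1/\mu(B(v,\epsilon)))\}^{1/2}$ is replaced by $\{\epsilon\log(1/\mu(B(v,\epsilon)))\}^{1/3}$. The second shows that finite risk under an unbounded loss requires the covering numbers of $K$ to satisfy

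$$\int_0^1\exp\Big\{-\frac{\lambda}{\epsilon^4\log N(K,\epsilon)}\Big\}\frac{d\epsilon}{\epsilon}<\infty\quad\text{for some }\lambda>0 .$$

In the Gaussian sequence model, the first bound is attained up to a constant by every ellipsoid. In the same model, the second is the exact restriction that root-$n$ estimability places on the growth of metric entropy.

KEYWORDS: Directional differentiability, Local asymptotic minimaxity, Majorizing measure, Metric entropy

## 1 Introduction

Optimal values, intersection bounds and distances between distributions are all defined by maximization. When several maximizers tie, such parameters are only directionally differentiable, and no regular or unbiased estimator exists (Hirano and Porter, 2012). Fang (2014) therefore compares estimators by their local asymptotic minimax risk. For parameters $\phi(\theta_0)$, he derives a bound for estimators $\phi(\hat\theta_n)$ with $\hat\theta_n$ regular, and gives a sufficient condition for that bound to be finite.

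This leaves a more basic question open. If the estimator need not be of plug-in form, and $\theta_0$ need not be regularly estimable, which parameters can be estimated at the parametric rate? For a real smooth parameter, the classical requirement is that its derivative be bounded in the information norm (van der Vaart, 1991). At a tie there is a whole set $K$ of derivatives, and its size must matter.

For the simple plug-in estimator the role of size is well understood. Its error is governed by the supremum of a Gaussian process indexed by $K$. Sudakov's inequality then requires $\log N(K,\epsilon)=O(\epsilon^{-2})$, and Talagrand (1987) gives the exact condition in terms of majorizing measures. These conditions do not bind other estimators. A Hilbert norm, for example, can be estimated at the parametric rate when the plug-in estimator is infinite. Our aim is to find the conditions that do bind.

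The main result is that the local asymptotic minimax error $\rho^*$, taken over all estimators, satisfies

$$\rho^*\ \geq\ c\,\sup_{F\subset_f K}\ \inf_\mu\ \max_{v\in F}\Big(\int_0^\infty\sqrt[3]{\epsilon\log\frac{1}{\mu(B(v,\epsilon))}}\,d\epsilon\Big)^{3/4}. \tag{1.1}$$

Here $F$ ranges over finite subsets of $K$, $\mu$ ranges over probability measures on $F$, and $c>0$ is universal. The only assumptions are local asymptotic normality and existence of the directional derivative. A second result gives the integral test in the abstract. It implies that finite risk under an unbounded loss forces $\log N(K,\epsilon)=o(\epsilon^{-4})$. Thus the threshold "smoothness equal to a quarter of the dimension", familiar from quadratic functionals, is a barrier for every convex directional derivative, whatever the shape of its subdifferential.

We also show that the bounds cannot be improved in their own terms. In the Gaussian sequence model, (1.1) is an equality up to constants for every ellipsoid. In the same model, every entropy function that passes the integral test is dominated by that of a root-$n$ estimable convex functional. The borderline growth is $\epsilon^{-4}/\log\log(1/\epsilon)$. The bounds are not tight for each individual parameter: when the entropy grows like $\epsilon^{-p}$ with $2<p<4$, both finite and infinite risk occur.

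The proof of (1.1) splits an arbitrary measure on $K$ into sub-Gaussian pieces at successively finer scales. This produces a martingale. Weighting its increments by the cube root of their precision gives a random local alternative that moves the parameter at every scale at once, yet is hard to distinguish from the null.

There is a large literature on particular nonsmooth functionals, including Lepski et al. (1999), Cai and Low (2011) and Liang (2019). Song (2014) studies translation-scale equivariant maps. Takatsu and Kuchibhotla (2024) give general local minimax inequalities for nonsmooth functionals based on the van Trees inequality. The fourth root is classical for ellipsoids and smoothness classes (Bickel and Ritov, 1988; Birgé and Massart, 1995; Ingster and Suslina, 2003; Wei and Wainwright, 2020). The iterated logarithm arises by the same mechanism as in the adaptive tests of Spokoiny (1996). Detection of general sets of Gaussian shifts is studied by Addario-Berry et al. (2010) and Abdalla et al. (2026), and we use the standard second moment method of that literature.

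Our decomposition lemma is a form of the optimality condition in rate distortion theory (Csiszár, 1974). It is close in spirit to the measure decompositions of Eldan (2020) and El Alaoui and Montanari (2022). Information theoretic approaches to Gaussian suprema appear in Liu (2025) and Pathak and Zhivotovskiy (2026), and our final minimax step goes back to Fernique (see Talagrand, 2021). To our knowledge, neither (1.1) nor the integral test has appeared before.

Section 2 sets up the problem. Section 3 states the lower bounds and constructs estimators that attain them. Section 4 concludes. Proofs are in the Appendices.

## 2 Setup and Minimaxity

### 2.1 Setup and Notation

We observe data from an experiment $\{P_{n,h}:h\in H\}$ and wish to estimate a parameter $\kappa_n(h)$ with values in a Banach space $(\mathbb E,\|\cdot\|)$.

**Assumption 2.1** *$H$ is a linear subspace of a separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Moreover, $\log(dP_{n,h}/dP_{n,0})=\Delta_{n,h}-|h|^2/2$, where under $P_{n,0}$ the finite dimensional distributions of $\Delta_{n,h}$ converge to those of a centered Gaussian process with covariance $\langle h_1,h_2\rangle$.*

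**Assumption 2.2** *There are $r_n\to\infty$ and $\dot\kappa:H\to\mathbb E$ such that $r_n\{\kappa_n(h)-\kappa_n(0)\}\to\dot\kappa(h)$ for each $h\in H$.*

In the setting of Fang (2014) with $\theta_n(0)=\theta_0$, Assumption 2.2 holds with $\dot\kappa=\phi'_{\theta_0}\circ\theta_0'$. We do not assume that $\theta_0$ has a regular estimator. The central object is

$$K\equiv\{v\in\overline H:\ \langle v,h\rangle\le\|\dot\kappa(h)\|\ \text{ for all }h\in H\}. \tag{2.1}$$

For a set $A$, write $s_A(h)\equiv\sup_{v\in A}\langle v,h\rangle$. If $\dot\kappa=\pm s_A$, then $K\supset A$. If $\dot\kappa$ is real, linear and continuous, then $K$ is the segment joining the efficient influence function to its negative.

We write $F\subset_f A$ when $F$ is a nonempty finite subset of $A$, and $B(v,\epsilon)$ for the closed ball. The covering number $N(A,\epsilon)$ is the least number of such balls with centers in $A$ that cover $A$. The letters $c$ and $C$ denote positive universal constants whose values may change.

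#### 2.1.1 Examples

**Example 2.1** (Optimal Values). Let $\mathcal F$ be a uniformly bounded class of measurable functions on a Polish space. We observe an i.i.d. sample from an unrestricted distribution $P$ and estimate $\sup_{f\in\mathcal F}Pf$. If $\mathcal F_0$ is the set of maximizers at $P$, then

$$K\supset\{f-Pf:f\in\mathcal F_0\}\subset L^2(P).$$

Every member of $\mathcal F$ is a maximizer in two leading cases. One is the distance $\sup_f(P-P_0)f$ at $P=P_0$. The other is the gain from the best treatment rule when the treatment has no effect. ■

**Example 2.2** (Gaussian Sequence Model). We observe $Y_i=\theta_i+n^{-1/2}Z_i$ for $i\ge1$, with $\theta\in\ell^2$ and $Z_i$ independent standard normal. The parameter is $s_A(\theta)$, where $A$ is bounded, closed, convex and symmetric. Localizing at zero by $\theta=h/\sqrt n$ gives $\dot\kappa=s_A$ and $K=A$. ■

**Remark 2.1.** Vector valued maps are also covered. Suppose $\dot\kappa(h)$ is the projection of $\theta_0'(h)$ onto a closed convex cone in a Hilbert space, as in estimation under shape restrictions. Its norm is the largest inner product of $\theta_0'(h)$ with an element of the cone of norm at most one. Hence $K$ contains the image of all such elements under the adjoint of $\theta_0'$. ■

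### 2.2 Local Asymptotic Minimaxity

An estimator $T_n$ is any function of the data for which $\|T_n-x\|$ is measurable for every $x\in\mathbb E$. For a nondecreasing $w:[0,\infty)\to[0,\infty)$, the local asymptotic minimax risk is

$$R(w)\equiv\inf_{\{T_n\}}\ \sup_{I\subset_f H}\ \liminf_{n\to\infty}\ \sup_{h\in I}E_{n,h}\big[w(r_n\|T_n-\kappa_n(h)\|)\big]. \tag{2.2}$$

This is the criterion of Fang (2014), with the infimum taken over all estimators. We write $R_2$ for the case $w(x)=x^2$.

To treat all losses together, call $\rho>0$ *attainable* if some $\{T_n\}$ satisfies

$$\sup_{I\subset_f H}\ \liminf_{n\to\infty}\ \sup_{h\in I}P_{n,h}\big(r_n\|T_n-\kappa_n(h)\|>\rho\big)<\tfrac14 .$$

Let $\rho^*\in[0,\infty]$ be the infimum of the attainable values. By Markov's inequality,

$$R(w)\ge w(\rho)/4\quad\text{for all }\rho<\rho^*. \tag{2.3}$$

## 3 Bounds for Arbitrary Estimators

### 3.1 The Lower Bounds

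For a finite set $F$, a probability measure $\mu$ on $F$ and $v\in F$, define

$$M(\mu,v)\equiv\int_0^\infty\Big\{\epsilon\log\frac1{\mu(B(v,\epsilon))}\Big\}^{1/3}d\epsilon,\qquad\Gamma(K)\equiv\sup_{F\subset_fK}\inf_\mu\max_{v\in F}M(\mu,v)^{3/4}.$$

Our first theorem is the bound (1.1).

**Theorem 3.1** *If Assumptions 2.1 and 2.2 hold, then $\rho^*\ge c\,\Gamma(K)$.*

For a real smooth parameter, $\Gamma(K)$ is a constant multiple of the norm of the efficient influence function. Theorem 3.1 then recovers the order of the usual efficiency bound.

The second bound uses covering numbers only. For a nonincreasing $N:(0,\infty)\to\{1,2,\dots,\infty\}$, define

$$\Lambda(N)\equiv\inf\Big\{\lambda>0:\ \int_0^\infty\exp\Big\{-\frac{\lambda^4}{\epsilon^4\log N(\epsilon)}\Big\}\frac{d\epsilon}\epsilon\le1\Big\},$$

where the integrand is zero when $N(\epsilon)=1$. Put $\Lambda(K)\equiv\Lambda(N(K,\cdot))$. Restricting the integral to $[e^{-2}\epsilon,\epsilon]$ shows that

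$$\epsilon^4\log N(\epsilon)\le C\Lambda(N)^4\quad\text{for all }\epsilon>0. \tag{3.1}$$

**Theorem 3.2** *If Assumptions 2.1 and 2.2 hold, then $\rho^*\ge c\,\Lambda(K)$. In particular, $\rho^*\ge c\,\epsilon\{\log N(K,\epsilon)\}^{1/4}$ for every $\epsilon>0$.*

The last inequality is the counterpart, for arbitrary estimators, of Sudakov's inequality. The two theorems yield necessary conditions for estimation at the rate $r_n$.

**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold. Then $R_2\ge c\max\{\Gamma(K),\Lambda(K)\}^2$. If $R(w)<\infty$ for some unbounded $w$, then $\Gamma(K)$ and $\Lambda(K)$ are finite, and*

$$\lim_{\epsilon\downarrow0}\epsilon^4\log N(K,\epsilon)=0,\qquad\liminf_{\epsilon\downarrow0}\ \epsilon^4\log\log(1/\epsilon)\,\log N(K,\epsilon)<\infty .$$

They also limit the cost of confining attention to plug-in estimators. Let $\mathbb G_0$ be the efficient Gaussian limit for $\theta_0$, which takes values in a Banach space $\mathbb D$. For a real parameter and squared loss, the plug-in bound of Fang (2014) is

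$$R_{\rm plug}\equiv\inf_{u\in\mathbb D}\sup_{h\in H}E\big[\{\phi'_{\theta_0}(\mathbb G_0+u+\theta_0'(h))-\phi'_{\theta_0}(\theta_0'(h))\}^2\big].$$

**Corollary 3.2** *Let Assumptions 2.1 and 2.2 hold with $\dot\kappa=\phi'_{\theta_0}\circ\theta_0'$, where $\theta_0'$ is continuous and linear, and suppose $\mathbb G_0$ exists. If $\phi'_{\theta_0}$ is the maximum of $k\ge2$ continuous linear functionals, then $R_{\rm plug}\le C\sqrt{\log k}\,R_2$.*

The constant depends neither on the dimension of $\theta_0$ nor on the correlations among the $k$ functionals.

**Remark 3.1.** The proofs use an estimator only to build a test of $h=0$ against $\|\dot\kappa(h)\|>2\rho$. Both theorems therefore also bound the separation needed for such a test to have size $1/4$ and power $3/4$. ■

### 3.2 Attainability via Construction

We now work in the model of Example 2.2. The first result shows that Theorem 3.1 is sharp for every ellipsoid. The estimator in it is the familiar one for a quadratic functional.

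**Theorem 3.3** *In Example 2.2, let the parameter be $(\sum_ia_i^2\theta_i^2)^{1/2}$ for a bounded sequence $a_i\ge0$. Then $\rho^*$, $R_2^{1/2}$, $\Gamma(K)$ and $(\sum_ia_i^4)^{1/4}$ agree up to universal constant factors. When they are finite, the estimator*

$$T_n=\Big\{\sum_ia_i^2(Y_i^2-1/n)\Big\}_+^{1/2}$$

*has mean squared error at most $11(\sum_ia_i^4)^{1/2}/n$, uniformly in $\theta\in\ell^2$.*

The second result is a converse to Theorem 3.2.

**Theorem 3.4** *Let $N$ be nonincreasing and integer valued with $\Lambda(N)<\infty$. There is a compact, convex, symmetric $A\subset\ell^2$ with $N(A,\epsilon)\ge N(\epsilon)$ for all $\epsilon>0$, and an estimator $T_n$ in Example 2.2, such that*

$$\sup_{\theta\in\ell^2}\ nE_\theta\big[\{T_n-s_A(\theta)\}^2\big]\le C\Lambda(N)^2 .$$

Theorems 3.2 and 3.4 together solve an extremal problem. Among all sets $A$ in Example 2.2 whose covering numbers are at least $N$, the smallest value of $R_2$ is of exact order $\Lambda(N)^2$. In particular, entropy of order $\epsilon^{-4}/\log\log(1/\epsilon)$ is compatible with root-$n$ estimation. Entropy that exceeds this by a factor tending to infinity is not.

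The extremal sets are convex hulls of orthogonal balls. Ellipsoids are not extremal, because they require $\sum_ia_i^4<\infty$.

### 3.3 Examples Revisited

**Example 2.1 (Continued).** Suppose that $\epsilon^4\log N(\mathcal F_0,\epsilon)$, computed in $L^2(P)$, does not tend to zero. Then every estimator of the optimal value has infinite local asymptotic minimax risk at the rate $\sqrt n$, for every unbounded $w$. Nothing else about the class is needed.

For the distance to the uniform distribution on $[0,1]^d$, this covers every class that contains a Hölder ball of smoothness $s\le d/4$, including the endpoint. It also covers the best monotone treatment rule in $d\ge3$ uniformly distributed covariates, when the treatment has no effect and the outcome noise is nondegenerate. Particular classes may fail to be estimable at smaller entropy. ■

**Example 2.2 (Continued).** Suppose $\log N(A,\epsilon)$ is of exact order $\epsilon^{-p}$.

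- If $p<2$, the plug-in estimator $s_A(Y)$ is root-$n$ consistent, by Dudley's entropy bound.
- If $p\ge4$, then $R_2=\infty$, by Corollary 3.1.
- If $2<p<4$, entropy does not decide. The ellipsoid with $a_i=i^{-1/p}$ has $R_2<\infty$. A box with the same order of entropy has $R_2=\infty$, although its $\Gamma$ and $\Lambda$ are finite; see Appendix B. ■

## 4 Conclusion

We have derived two lower bounds on the local asymptotic minimax risk of a directionally differentiable parameter. They apply to all estimators and depend only on the metric geometry of the set $K$. One is attained by every ellipsoid, and the other gives the exact entropy restriction for root-$n$ estimation in the Gaussian sequence model. Finding the risk of each individual functional between these bounds and the plug-in bound requires information beyond metric entropy, and we do not settle that problem.

## Appendix A Proofs of Main Results

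We say that a random vector $u$ has *variance proxy* $\sigma^2$ if $E[e^{\langle x,u\rangle}]\le e^{\sigma^2|x|^2/2}$ for all $x$. For a probability measure $\nu$ on a finite set, $m(\nu)$ is its mean and $\mathrm{Ent}(\nu)$ its Shannon entropy. Kullback–Leibler divergence is denoted by $D$. We use the Gibbs principle

$$\log\int e^f\,d\nu=\sup_{\nu'}\Big\{\int f\,d\nu'-D(\nu'\|\nu)\Big\},$$

and we write

$$\Psi_t(\mu,v)\equiv-\log\int e^{-t|v-x|^2}\mu(dx).$$

This quantity is nonnegative, nondecreasing in $t$ and convex in $\mu$.

**Proof of Theorem 3.1:** We may assume $\rho^*<\infty$. Fix an attainable $\rho$ and a set $F\subset_fK$ with diameter $\Delta>0$. Lemma A.1 gives $\Delta\le16\rho$. Put $t_j\equiv8^j\Delta^{-2}$. Let $\nu$ be any probability measure on $F$, and fix $J\ge1$.

*Step 1: A martingale.* Set $\nu_0=\nu$. For $j<J$, apply Lemma A.2 to $\nu_j$ with $t=t_{j+1}$. Let $\nu_{j+1}$ be one of the resulting components, drawn according to the mixture weights. Finally, draw $v$ from $\nu_J$.

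Let $\mathcal A_j$ be the $\sigma$-field generated by $\nu_0,\dots,\nu_j$. The conditional law of $v$ given $\mathcal A_j$ is $\nu_j$. Put $m_j\equiv m(\nu_j)$ for $j\le J$ and $m_{J+1}\equiv v$. Define

$$u_j\equiv m_{j+1}-m_j,\qquad e_j\equiv E|u_j|^2,\qquad S\equiv\sum_{j=0}^Jt_j^{1/3}e_j .$$

Given $\mathcal A_j$, the vector $v-m_j$ has variance proxy $1/t_j$. This is Hoeffding's lemma for $j=0$ and Lemma A.2(i) for $j\ge1$. By Jensen's inequality, $u_j$ has the same conditional variance proxy. Lemma A.2(ii) gives

$$E[D(\nu_{j+1}\|\nu_j)]\le4t_je_j\quad\text{for }j<J. \tag{A.1}$$

*Step 2: $S\le C\rho^{4/3}$.* Assume $S>0$. Define

$$g_j\equiv t_j^{1/3}u_j,\qquad G_j\equiv\sum_{i\le j}g_i,\qquad G\equiv G_J,\qquad V\equiv\sum_{j=0}^Jt_j^{-1/3}|G_j|^2,$$

with $G_{-1}\equiv0$. Martingale increments are orthogonal and $t_{j+1}^{1/3}=2t_j^{1/3}$. Therefore

$$E[s_F(G)]\ge E\langle v,G\rangle=S,\qquad E[V]=\sum_{i=0}^J t_i^{2/3}e_i\sum_{j=i}^Jt_j^{-1/3}\le2S. \tag{A.2}$$

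Let primes denote an independent copy of the whole construction. Then $\langle G,G'\rangle=\xi_1+\xi_2$, where

$$\xi_1\equiv\sum_j\langle g_j,G_j'\rangle,\qquad\xi_2\equiv\sum_j\langle G_{j-1},g_j'\rangle .$$

The increment $g_j$ has conditional variance proxy $t_j^{-1/3}$. Fix the primed copy and integrate out $g_J,\dots,g_0$ in turn. This bounds the conditional expectation of $e^{2a\xi_1}$ by $e^{2a^2V'}$. In the same way, with the unprimed copy fixed, the conditional expectation of $e^{2a\xi_2}$ is at most $e^{2a^2V}$. By the Cauchy–Schwarz inequality, for all $a,b>0$,

$$E\big[e^{a\langle G,G'\rangle}1\{V\le b,\ V'\le b\}\big]\le e^{2a^2b}. \tag{A.3}$$

For an integer $q\ge1$, let $\lambda=qS^{1/4}$ and $b=q^2S$. Apply Lemma A.1 to the law of $G/\lambda$ restricted to the event $\{s_F(G)>2\rho\lambda,\ V\le b\}$. With $a=q/\lambda^2$ we have $a^2b=1$. Hence (A.3) shows that this event has probability at most $2e(3/4)^{q/4}$. By (A.2) and Markov's inequality, $P(V>b)\le2/q^2$. Thus

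$$P\big(s_F(G)>2\rho qS^{1/4}\big)\le2q^{-2}+2e(3/4)^{q/4}.$$

The right side is summable in $q$, so $E[s_F(G)]\le C\rho S^{1/4}$. Together with (A.2), this gives $S\le C\rho^{4/3}$.

*Step 3: From $S$ to $\nu$.* For $j\le J$, the Gibbs principle gives

$$\Psi_{t_j}(\nu,v)\le D(\nu_j\|\nu)+t_j\int|v-x|^2\nu_j(dx).$$

The expectation of the integral is $2E|v-m_j|^2=2\sum_{i\ge j}e_i$. Also $E[D(\nu_j\|\nu)]=\sum_{i<j}E[D(\nu_{i+1}\|\nu_i)]$, since both sides equal $\mathrm{Ent}(\nu)-E[\mathrm{Ent}(\nu_j)]$. Using (A.1) and summing geometric series,

$$\sum_{j=0}^Jt_j^{-2/3}E[\Psi_{t_j}(\nu,v)]\le\sum_{j=0}^Jt_j^{-2/3}\Big\{4\sum_{i<j}t_ie_i+2t_j\sum_{i\ge j}e_i\Big\}\le\Big(\frac43+4\Big)S .$$

The left side depends only on $\nu$ and $J$, and the bound of Step 2 does not depend on $J$. Define

$$Q(\mu,v)\equiv\int_{t_0}^\infty\Psi_t(\mu,v)\,t^{-5/3}dt .$$

Since $\Psi_t$ is nondecreasing in $t$, letting $J\to\infty$ yields

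$$\int Q(\nu,v)\,\nu(dv)\le C\rho^{4/3}\quad\text{for every probability measure }\nu\text{ on }F. \tag{A.4}$$

*Step 4: One measure for all points.* Let $U$ be uniform on $F$, and let $\mathcal M$ be the compact convex set of probability measures $\mu\ge U/2$. On $\mathcal M$ we have $\Psi_t\le\log(2\,\#F)$, so $Q(\cdot,v)$ is continuous and convex there. For any $\nu$, the measure $\mu=(\nu+U)/2$ lies in $\mathcal M$ and satisfies $\Psi_t(\mu,v)\le\Psi_t(\nu,v)+\log2$. The minimax theorem and (A.4) now give

$$\min_{\mu\in\mathcal M}\max_{v\in F}Q(\mu,v)=\max_\nu\min_{\mu\in\mathcal M}\int Q(\mu,v)\,\nu(dv)\le C\rho^{4/3}+C\Delta^{4/3}.$$

By Lemma A.3 and $\Delta\le16\rho$, we obtain $\inf_\mu\max_vM(\mu,v)\le C\rho^{4/3}$. Take the supremum over $F$ and let $\rho\downarrow\rho^*$. ■

**Lemma A.1** *Let Assumptions 2.1 and 2.2 hold, let $\rho$ be attainable, and let $F\subset_fK$. Let $\pi$ be a finitely supported nonnegative measure on $\{h\in\overline H:s_F(h)>2\rho\}$, with total mass $|\pi|$. Then for every integer $q\ge1$,*

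$$|\pi|^2\le4(3/4)^{q/2}\iint e^{q\langle h,h'\rangle}\pi(dh)\pi(dh'). \tag{A.5}$$

*Moreover, $|v|\le8\rho$ for all $v\in K$.*

PROOF: By continuity, we may assume that the support of $\pi$ lies in $H$. At each support point, (2.1) gives $\|\dot\kappa(h)\|>2\rho$. Let $T_n$ attain $\rho$, and reject $h=0$ when $r_n\|T_n-\kappa_n(0)\|>\rho$. By Assumption 2.2, along a subsequence this test has size at most $1/4$ and power at least $3/4$ at every support point.

Pass to a further subsequence along which these finitely many rejection probabilities converge. A pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Hence some randomized test based on $X\sim N(h,\mathrm{Id})$, on the span of the support, has the same size and power bounds.

Apply this test to $q$ independent copies of $X$, and reject if at least half of the tests reject. By Chernoff's bound, the new test has size at most $(3/4)^{q/2}$. Its power is at least $1/2$. Let $L$ be the likelihood ratio of the $q$ copies, integrated against $\pi$. The Cauchy–Schwarz inequality gives

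$$|\pi|/2\le(3/4)^{q/4}(E_0[L^2])^{1/2}.$$

Since $E_0[L^2]$ is the double integral in (A.5), the first claim follows.

For the second claim, take $F=\{v\}$ with $v\ne0$, and let $\pi$ be a unit mass at $3\rho v/|v|^2$. Letting $q\to\infty$ in (A.5) gives $9\rho^2/|v|^2\ge\frac12\log\frac43$, so $|v|\le8\rho$. ■

**Lemma A.2** *Let $\nu$ be a probability measure on a finite subset of a Hilbert space, and let $t>0$. Then $\nu=\sum_ip_i\nu_i$ for finitely many probability measures $\nu_i$ and weights $p_i>0$ such that:*

*(i) if $v\sim\nu_i$, then $v-m(\nu_i)$ has variance proxy $1/t$;*

*(ii) $\sum_ip_iD(\nu_i\|\nu)\le\frac t2\sum_ip_i|m(\nu_i)-m(\nu)|^2$.*

PROOF: Let $\Phi(\mu)\equiv\mathrm{Ent}(\mu)+\frac t2|m(\mu)|^2$, which is continuous on the simplex. By Carathéodory's theorem and compactness, some finite mixture representation of $\nu$ maximizes $\sum_ip_i\Phi(\nu_i)$. For any such representation,

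$$\sum_ip_i\Phi(\nu_i)-\Phi(\nu)=\sum_ip_i\Big\{\frac t2|m(\nu_i)-m(\nu)|^2-D(\nu_i\|\nu)\Big\}. \tag{A.6}$$

Comparing the maximizer with the trivial representation proves (ii).

For (i), fix $i$ and a probability measure $\mu\ll\nu_i$. For small $\eta>0$, write $\nu_i=\eta\mu+(1-\eta)\mu_\eta$, where $\mu_\eta$ is a probability measure. By maximality, splitting $\nu_i$ in this way cannot increase the objective. So (A.6), applied to $\nu_i$, gives

$$\frac t2\eta\,|m(\mu)-m(\nu_i)|^2\le\eta D(\mu\|\nu_i)+(1-\eta)D(\mu_\eta\|\nu_i).$$

The last term is $O(\eta^2)$. Dividing by $\eta$ and letting $\eta\downarrow0$ yields $\frac t2|m(\mu)-m(\nu_i)|^2\le D(\mu\|\nu_i)$. By the Gibbs principle,

$$\log\int e^{\langle x,v-m(\nu_i)\rangle}\nu_i(dv)\le\sup_y\Big\{\langle x,y\rangle-\frac t2|y|^2\Big\}=\frac{|x|^2}{2t}.\qquad ■$$

**Lemma A.3** *Let $\mu$ be a probability measure on a finite set $F$ of diameter $\Delta>0$, and let $v\in F$. Then*

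$$\frac1{12}\int_0^\infty\Psi_t(\mu,v)\,t^{-5/3}dt\ \le\ M(\mu,v)\ \le\ \frac16\int_{\Delta^{-2}}^\infty\Psi_t(\mu,v)\,t^{-5/3}dt+\Delta^{4/3}.$$

PROOF: Put $L(\epsilon)\equiv-\log\mu(B(v,\epsilon))$ and $\epsilon_t\equiv\inf\{\epsilon>0:L(\epsilon)\le t\epsilon^2\}$, so that $\epsilon_t\le\Delta$. For every $\epsilon>0$,

$$e^{-L(\epsilon)-t\epsilon^2}\le e^{-\Psi_t(\mu,v)}\le e^{-L(\epsilon)}+e^{-t\epsilon^2}.$$

Letting $\epsilon$ approach $\epsilon_t$ from above and from below gives

$$t\epsilon_t^2-\log2\le\Psi_t(\mu,v)\le2t\epsilon_t^2 .$$

By Fubini's theorem,

$$\int_0^\infty t^{-2/3}\epsilon_t^2\,dt=\int_0^\infty2\epsilon\int_0^{L(\epsilon)/\epsilon^2}t^{-2/3}dt\,d\epsilon=6M(\mu,v).$$

The first inequality follows at once. For the second, use $\epsilon_t\le\Delta$ when $t\le\Delta^{-2}$, and $t\epsilon_t^2\le\Psi_t+\log2$ otherwise. ■

**Proof of Theorem 3.2:** Fix an attainable $\rho$. For $j\in\mathbf Z$, put $\epsilon_j\equiv2^{-j}$. Consider the finite sets $F_j\subset K$ of diameter at most $4\epsilon_j$ whose points are more than $\epsilon_j$ apart. Let $\beta_j$ be the supremum of $\epsilon_j^4\log\#F_j$ over these sets.

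*Step 1: Comparing scales.* Suppose that $\epsilon_j^4\log\#F_j\ge x>0$ for each $j$ in a set $\mathcal J$ of $J$ indices. Let $F$ be the union of these $F_j$. Apply Lemma A.4 to $F_j$ with $k=x/\epsilon_j^4$, and multiply the resulting vector by $4\rho/\epsilon_j^2$. This gives a random vector $h_j$ with variance proxy $2^{10}\rho^2\epsilon_j^2/x$ such that

$$|h_j|\le16\rho/\epsilon_j,\qquad P(s_F(h_j)>2\rho)\ge1/20 .$$

Let $q=60$ and $y\equiv2^{17}q^2\rho^4/x$. Take independent copies $h_i$ and $h_j'$, and condition on the one with the smaller index. We find

$$E\big[e^{q\langle h_i,h_j'\rangle}\big]\le\exp\{y4^{-|i-j|}\}\le1+4^{-|i-j|}(e^y-1).$$

Let $\pi$ be the average of the laws of $h_j$ over $j\in\mathcal J$, restricted to $\{s_F>2\rho\}$. Since $4(3/4)^{30}\le1/1200$, Lemma A.1 gives

$$\frac1{400}\le\frac1{1200}\Big\{1+\frac53\cdot\frac{e^y-1}J\Big\}.$$

Hence $y\ge\log(1+J)$. That is, $x\le C_0\rho^4/\log(1+J)$ for a universal constant $C_0$.

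It follows that each $\beta_j$ is finite, and that the $J$th largest in any finite collection is at most $C_0\rho^4/\log(1+J)$. Therefore, for $z\ge1$,

$$\sum_{j\in\mathbf Z}\exp\{-2zC_0\rho^4/\beta_j\}\le\sum_{J\ge1}(1+J)^{-2z}\le4^{1-z}. \tag{A.7}$$

*Step 2: Covering numbers.* A maximal $\epsilon_j$-separated subset of $K\cap B(v,2\epsilon_j)$ covers that set by balls of radius $\epsilon_j$. So

$$\log N(K,\epsilon_j)\le\log N(K,\epsilon_{j-1})+\beta_j/\epsilon_j^4 .$$

The set $K$ is bounded by Lemma A.1, so $N(K,\epsilon)=1$ for large $\epsilon$. Iterating, for $\epsilon\in[\epsilon_j,2\epsilon_j]$ we obtain

$$\epsilon^4\log N(K,\epsilon)\le16\sum_{i\ge0}16^{-i}\beta_{j-i}\le32\sup_{i\ge0}8^{-i}\beta_{j-i}.$$

Take $\lambda^4=128C_0\rho^4$. By (A.7) with $z=2\cdot8^i$,

$$\int_0^\infty\exp\Big\{-\frac{\lambda^4}{\epsilon^4\log N(K,\epsilon)}\Big\}\frac{d\epsilon}\epsilon\le\sum_{i\ge0}\sum_{j\in\mathbf Z}\exp\Big\{-\frac{8^i\lambda^4}{32\beta_j}\Big\}\le\sum_{i\ge0}4^{1-2\cdot8^i}\le1 .$$

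Thus $\Lambda(K)\le C\rho$. The last assertion of the theorem follows from (3.1). ■

**Lemma A.4** *Let $F$ be a finite set of diameter at most $4\epsilon$ whose points are more than $\epsilon$ apart, and let $0<k\le\log\#F$. There is a finitely supported random vector $u$ with variance proxy $64\epsilon^2/k$ such that $|u|\le4\epsilon$ and $P(s_F(u)>\epsilon^2/2)\ge1/20$.*

PROOF: Apply Lemma A.2 to the uniform measure on $F$ with $t=k/(32\epsilon^2)$. The right side of (ii) is at most $k/4$. So some component $\nu_i$ has entropy at least $\frac34\log\#F$.

A measure with an atom of mass at least $0.9$ has entropy at most $0.33+0.1\log\#F$. This is less than $\frac34\log\#F$ because $\#F\ge2$. Hence independent draws $v,v'$ from $\nu_i$ differ with probability at least $0.1$.

Put $u=v-v'$, which has variance proxy $2/t$. When $v\ne v'$, we have $s_F(u)+s_F(-u)\ge|u|^2>\epsilon^2$. The claim follows because $u$ and $-u$ have the same law. ■

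**Proof of Corollary 3.1:** The risk bound and the finiteness claims follow from (2.3) and Theorems 3.1 and 3.2. Suppose the integral defining $\Lambda(K)$ converges for some $\lambda$. Its part over $[\epsilon/e,\epsilon]$ tends to zero as $\epsilon\downarrow0$. That part is at least $\exp\{-e^4\lambda^4/(\epsilon^4\log N(K,\epsilon))\}$, which proves the first limit.

If the lower limit in the corollary were infinite, the exponential in the integral would exceed $1/\log(1/\epsilon)$ for all small $\epsilon$. The integral would then diverge. ■

**Proof of Corollary 3.2:** Write $\phi'_{\theta_0}=\max_{i\le k}d_i^*$, and let $v_i\in\overline H$ represent $d_i^*\circ\theta_0'$. Then $F\equiv\{v_1,\dots,v_k\}\subset K$, and the Gaussian variables $d_i^*\mathbb G_0$ have covariances $\langle v_i,v_j\rangle$. Taking $u=0$ and applying Dudley's entropy bound,

$$R_{\rm plug}^{1/2}\le\Big(E\max_i(d_i^*\mathbb G_0)^2\Big)^{1/2}\le C\max_i|v_i|+C\int_0^\infty\sqrt{\log N(F,\epsilon)}\,d\epsilon .$$

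Lemma A.1 gives $|v_i|\le8\rho^*$. Since $N(F,\epsilon)\le N(K,\epsilon/2)$, Theorem 3.2 gives

$$\log N(F,\epsilon)\le\min\{\log k,\ C(\rho^*/\epsilon)^4\}.$$

The integral is therefore at most $C\rho^*(\log k)^{1/4}$. Conclude with $\rho^*\le2R_2^{1/2}$, which follows from (2.3). ■

**Proof of Theorem 3.3:** By scaling, take $n=1$. If $\sum_ia_i^4<\infty$, Lemma A.5 with $\alpha_i=a_i^2$ bounds the mean squared error of $T_n$ by

$$2\Big(2\sum_ia_i^4\Big)^{1/2}+8\max_ia_i^2\le11\Big(\sum_ia_i^4\Big)^{1/2}.$$

We also have $c\,\Gamma(K)\le\rho^*\le2R_2^{1/2}$. It remains to show that $\Gamma(K)\ge c(\sum_ia_i^4)^{1/4}$.

Fix $d$ with $\sigma\equiv\sum_{i\le d}a_i^4>0$, and put $\lambda_i\equiv a_i^3/\sqrt\sigma$. The set $K$ is the ellipsoid with semi-axes $a_i$, so it contains the set $F$ of all points $(\pm\lambda_1,\dots,\pm\lambda_d,0,\dots)$. Let $v$ be uniform on $F$. For any probability measure $\mu$ on $F$, Jensen's inequality gives

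$$E[\Psi_t(\mu,v)]\ge-\log\int E\big[e^{-t|v-x|^2}\big]\mu(dx)=\sum_{i\le d}\log\frac2{1+e^{-4t\lambda_i^2}} .$$

Integrate against $t^{-5/3}dt$ and use Lemma A.3. We obtain

$$\max_{v\in F}M(\mu,v)\ge c\sum_{i\le d}\lambda_i^{4/3}=c\,\sigma^{1/3}.$$

Now let $d\to\infty$. ■

**Proof of Theorem 3.4:** If $N\equiv1$, take $A=\{0\}$. Otherwise put $\lambda=2\Lambda(N)>0$, $\epsilon_j=2^{-j}$ and $k_j=\lceil\log N(\epsilon_{j+1})\rceil$. We keep only the indices $j\in\mathbf Z$ with $k_j\ge1$. For these, $k_j\le3\log N(\epsilon_{j+1})$, so (3.1) gives

$$\epsilon_j^4k_j\le C\lambda^4,\qquad\epsilon_j\le C\lambda. \tag{A.8}$$

Choose disjoint blocks of $k_j$ coordinates, and write $\theta_{(j)}$ for the $j$th block of $\theta$. Let $A$ be the closed convex hull of the balls of radius $3\epsilon_j$ in these blocks. It is compact, and $s_A(\theta)=\sup_j3\epsilon_j|\theta_{(j)}|$. For $\epsilon\in(\epsilon_{j+1},\epsilon_j]$, projecting on the $j$th block and comparing volumes gives $N(A,\epsilon)\ge3^{k_j}\ge N(\epsilon)$. For the remaining $\epsilon$ we have $N(\epsilon)=1$. Define

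$$T_n\equiv\sup_j3\epsilon_j\big\{|Y_{(j)}|^2-k_j/n\big\}_+^{1/2}.$$

By scaling, take $n=1$. For $\epsilon\in[\epsilon_{j+2},\epsilon_{j+1}]$ we have $\epsilon^4\log N(\epsilon)\ge\epsilon_j^4k_j/768$. The definition of $\Lambda$ therefore gives

$$\sum_j\exp\{-768\lambda^4/(\epsilon_j^4k_j)\}\le1/\log2 .$$

By (A.8), we also have $\sum_j\exp\{-\lambda^2/\epsilon_j^2\}\le C$. Put

$$x_j\equiv1+\min\{768\lambda^4/(\epsilon_j^4k_j),\ \lambda^2/\epsilon_j^2\}.$$

Then $\sum_je^{-x_j}\le C$, $\epsilon_j^4k_jx_j\le C\lambda^4$ and $\epsilon_j^2x_j\le C\lambda^2$.

Apply Lemma A.5 to block $j$, together with the Gaussian tail bound and the inequality

$$P\big(|\chi_k^2-k|>2\sqrt{kx}+2x\big)\le2e^{-x}$$

of Laurent and Massart (2000, Lemma 1). Outside an event of probability $4e^{-x}$, the $j$th term of $T_n$ differs from $3\epsilon_j|\theta_{(j)}|$ by at most $C\epsilon_j\{(k_jx)^{1/4}+x^{1/2}\}$.

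Take $x=yx_j$ with $y\ge1$, and note that $yx_j\ge x_j+y-1$. A union bound yields

$$P_\theta\big(|T_n-s_A(\theta)|>C\lambda\sqrt y\big)\le4\sum_je^{-yx_j}\le Ce^{-y}.$$

Integrating over $y$ completes the proof. ■

**Lemma A.5** *In Example 2.2 with $n=1$, let $\alpha_i\ge0$ and $\sum_i\alpha_i^2<\infty$. Put $W\equiv\sum_i\alpha_i(Z_i^2-1)$. There is a centered normal variable $\zeta$ with variance at most $4\max_i\alpha_i$ such that*

$$\Big|\Big\{\sum_i\alpha_i(Y_i^2-1)\Big\}_+^{1/2}-\Big\{\sum_i\alpha_i\theta_i^2\Big\}^{1/2}\Big|\le|W|^{1/2}+|\zeta| .$$

PROOF: Put $b\equiv\sum_i\alpha_i\theta_i^2$ and $\zeta\equiv2b^{-1/2}\sum_i\alpha_i\theta_iZ_i$, with $\zeta=0$ if $b=0$. The random series converge almost surely, and

$$\sum_i\alpha_i(Y_i^2-1)=b+\sqrt b\,\zeta+W .$$

Deleting $W$ changes the square root of the positive part by at most $|W|^{1/2}$. Finally, $|(b+\sqrt b\,\zeta)_+^{1/2}-\sqrt b|\le|\zeta|$. ■

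## Appendix B Results for Examples 2.1 and 2.2

EXAMPLE 2.1 (Optimal Values)

Let $H$ be the space of bounded functions with $Ph=0$, with the $L^2(P)$ inner product. For large $n$, let $P_{n,h}$ be the $n$-fold product of $(1+h/\sqrt n)\,dP$. Then Assumption 2.1 holds.

The map $t\mapsto\sup_f\{Pf+tP(fh)\}$ is finite and convex. It therefore has a right derivative $\dot\kappa(h)$ at zero, which verifies Assumption 2.2. This derivative is at least $P(fh)=\langle f-Pf,h\rangle$ for every $f\in\mathcal F_0$, which gives the stated inclusion. The means $Pf$ lie in a bounded interval. So, up to a constant factor in the radius, centering lowers the entropy by at most $O(\log(1/\epsilon))$.

A Hölder ball of smoothness $s$ on $[0,1]^d$ has $L^2$ entropy at least a constant times $\epsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1961).

For treatment rules, take $f(x,y)=y1_S(x)$, where $S$ is a monotone set. Here $y$ is a bounded transformed outcome with conditional mean zero and conditional variance bounded below. Divide $[0,1]^d$ into cubes of side $1/k$. A number of these of order $k^{d-1}$ form an antichain, and each can be included in $S$ or excluded freely. The Varshamov–Gilbert bound then gives entropy at least of order $k^{d-1}$ at a radius of order $k^{-1/2}$. This is of order $\epsilon^{-2(d-1)}$, and $2(d-1)\ge4$ when $d\ge3$.

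EXAMPLE 2.2 (Gaussian Sequence Model)

Let $2<p<4$. The ellipsoid with $a_i=i^{-1/p}$ has entropy of order $\epsilon^{-p}$ (Kolmogorov and Tikhomirov, 1961). It has finite risk by Theorem 3.3.

Now let $A$ be the box $\{v:|v_i|\le\lambda_i\}$, where $\lambda_i=2^{-j(1/2+1/p)}$ for $2^j\le i<2^{j+1}$. Take $k$ of order $\epsilon^{-p}$. Truncating after $k$ coordinates and using a grid of mesh $\epsilon/\sqrt k$ shows that the entropy is $O(\epsilon^{-p})$. A volume comparison in the first $k$ coordinates gives the matching lower bound. In particular, $\Lambda(A)<\infty$.

Since $\sigma\equiv\sum_i\lambda_i^{4/3}<\infty$, the box lies in the ellipsoid with semi-axes $\sigma^{1/2}\lambda_i^{1/3}$. Hence $\Gamma(A)<\infty$ by Theorem 3.3.

On the other hand, $s_A(h)=\sum_i\lambda_i|h_i|$. In unit Gaussian noise, the minimax mean squared error for $k^{-1}\sum_{i\le k}|h_i|$ over $\mathbf R^k$ is of order $1/\log k$ (Cai and Low, 2011). By the minimax theorem, this risk is approached on finite subsets of $\mathbf R^k$. Restricting $h$ to the $j$th block gives $R_2\ge c\,2^{j(1-2/p)}/j$ for all large $j$. Hence $R_2=\infty$.

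## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *The Annals of Statistics*, **38** 3063–3092.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā, Series A*, **50** 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, **23** 11–29.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, **39** 1012–1041.

Csiszár, I. (1974). On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, **9** 57–71.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, **68** 7423–7426.

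Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, **176** 737–755.

Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, University of California, San Diego.

Hirano, K. and Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, **80** 1769–1790.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, **17** 277–364.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, **28** 1302–1338.

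Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113** 221–253.

Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. *Journal of Multivariate Analysis*, **125** 136–158.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *The Annals of Statistics*, **24** 2477–2498.

Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

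Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica*, **159** 99–149.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*. 2nd ed. Springer.

van der Vaart, A. W. (1991). On differentiable functionals. *The Annals of Statistics*, **19** 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wei, Y. and Wainwright, M. J. (2020). The local geometry of testing in ellipses: Tight control via localized Kolmogorov widths. *IEEE Transactions on Information Theory*, **66** 5110–5129.
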